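# SHARP LOGARITHMIC CONVERGENCE RATE OF DEPENDENT BOOTSTRAPPED SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $m$ is drawn without replacement from $k$ copies of $n$ observations. For every real additive statistic of the sample and every attainable threshold, the negative logarithm of the tail probability is shown to equal an explicit minimum entropy $I$, up to an error of order $I/\log(m+n)+\log(m+n)$. Nothing is assumed about the data or the scores, and in this generality the order of the error is optimal. Hoeffding's combinatorial sum of an arbitrary real matrix is a special case. For weighted sums of vectors of fixed dimension the estimate extends to complements of convex sets, and hence to Studentized means.

**Key words.** dependent bootstrap, rate of convergence, complete convergence, combinatorial sums, large deviations, permanents

## 1. Introduction

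The aim of this paper is to determine, from above and from below, how fast the deviation probabilities of dependent bootstrapped sums decay when the data are arbitrary.

We first recall what is known. The dependent bootstrap of Smith and Taylor [20] draws $m$ items without replacement from $k$ copies of the observations $X_1,\dots,X_n$. Efron's bootstrap is the limiting case $k=\infty$; its limit theory is surveyed in [4]. Following the work of Mikosch [14] and of Li, Rosalsky, and Ahmed [12] on Efron's scheme, Volodin, Ordóñez Cabrera, and Hu [22] gave conditions under which the deviation probabilities of the dependent bootstrapped mean decrease faster than every power of $n$. They did not require independence or identical distribution of the data. Further sufficient conditions for complete convergence appear in [18]. The exponential inequality of [22] is an upper bound and does not involve $k$. It therefore identifies neither the actual rate nor the gain from dependent resampling.

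The same question arises for any statistic $S=\sum_i f_i(\widehat X_i)$ of the resampled values. For $k=1$ and $m=n$ this is Hoeffding's combinatorial sum $\sum_i a_{i\pi(i)}$ [10], whose tails are the $p$-values of linear permutation tests. Upper bounds of Bernstein and Bennett type are available [1], [17]. The asymptotic results known to us need regularity:

- Frolov [8] treats the zone of normal convergence under a Bernstein condition.
- Woodworth [23] and Mukherjee [15] obtain an entropy rate at speed $n$ when the scores have a limiting profile.
- Trashorras and Wintenberger [21] prove large deviation principles at speed $n$ for bootstrapped empirical measures, including the dependent bootstrap with fixed $k$.
- Duan, Lyu, and Powell [5] find precise asymptotics of the Laplace transform for scores converging uniformly to a continuous function.

For i.i.d. summands, the accuracy of the exponential bound without regularity assumptions was studied by Hahn and Klass [9].

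Our main result is that the entropy formula needs no regularity. For all real scores, all $k$, and all $t\le\max S$,
$$\bigl|\log\mathbf P\{S\ge t\}+I(t)\bigr|\le C\Bigl(\frac{I(t)}{\log(m+n)}+\log(m+n)\Bigr),$$
where $I(t)$ is the value of an explicit convex program and $C$ is absolute. The same threshold appears in both terms, and neither the size of the scores nor the variance of $S$ enters the error. Thus $-\log\mathbf P\{S\ge t\}\sim I(t)$ whenever the probability decays faster than every power of $m+n$. For weighted sums of vectors we prove a version for complements of convex sets. As an application, we compute how the rate depends on $k$ for i.i.d. data with a Pareto tail, when $k$ tends to infinity more slowly than a critical power of $n$.

The upper bound for real scores follows quickly from an inequality of Bristiel and Caputo [2]. The main work is the lower bound. Van der Waerden's inequality controls the Laplace transform, but a tilted law may put no mass near $t$. We obtain such mass by splicing pairs of permutations and repairing the result along a shortest augmenting path. The key estimates bound both the length of this path and the information lost in the repair in terms of the entropy. Section 2 reduces the problem to permutations, section 3 contains these estimates, and section 4 gives the theorem.

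## 2. Dependent bootstrap

Let $n\ge2$, $k\in\{1,2,\dots,\infty\}$, and $1\le m\le nk$. An urn holds $k$ copies of each label $1,\dots,n$. Draw $J_1,\dots,J_m$ without replacement; for $k=\infty$ the draws are independent and uniform. The dependent bootstrap sample is $\widehat X_i=X_{J_i}(\omega)$. We keep $\omega$ fixed, so $\mathbf P$ and $\mathbf E$ refer to the resampling only.

For an $m\times n$ array $a$ with entries in $\mathbb R^d$, put
$$S=\sum_{i=1}^m a_{iJ_i},\qquad \langle a,Q\rangle=\sum_{i,j}a_{ij}Q_{ij}.$$
The bootstrapped mean corresponds to $a_{ij}=X_j/m$.

Let $\mathcal Q$ be the set of nonnegative $m\times n$ matrices with row sums $1$ and column sums $q_j\le k$. With natural logarithms and $0\log0=0$, define
$$H_k(Q)=\sum_{i,j}Q_{ij}\log(nQ_{ij})+\sum_j(k-q_j)\log\frac{k-q_j}{k-m/n}.$$
The second sum is omitted if $k=\infty$ or $m=nk$. The *rate* of a set $F\subset\mathbb R^d$ is
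$$I(F)=\inf\{H_k(Q):Q\in\mathcal Q,\ \langle a,Q\rangle\in F\}.$$
For $d=1$ we write $I(t)=I([t,\infty))$. Every outcome of the draws defines a zero–one matrix in $\mathcal Q$, so $I(F)=\infty$ implies $\mathbf P\{S\in F\}=0$.

If $k=1$ and $m=n=N$, then $S=a(\pi):=\sum_i a_{i\pi(i)}$ for a uniform permutation $\pi$. In this case $\mathcal Q$ is the set $\mathcal B$ of doubly stochastic matrices, and $H_1$ becomes
$$D(P)=\sum_{i,j}P_{ij}\log(NP_{ij})\in[0,N\log N].$$
The next two propositions reduce everything to this case.

**PROPOSITION 1.** *Let $k<\infty$ and $N=nk$. Form the $N\times N$ array $\tilde a$ by repeating each column of $a$ $k$ times and appending $N-m$ zero rows. Then $S$ has the law of $\tilde a(\pi)$, and*
$$I(F)=\inf\{D(P):P\in\mathcal B,\ \langle\tilde a,P\rangle\in F\}.$$

*Proof.* The first assertion is the definition of sampling without replacement. Given $P\in\mathcal B$ and $i\le m$, let $Q_{ij}$ be the mass of row $i$ on the copies of column $j$. Then $Q\in\mathcal Q$ and $\langle\tilde a,P\rangle=\langle a,Q\rangle$. The appended rows put total mass $k-q_j$ on these copies.

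For a given $Q\in\mathcal Q$, convexity shows that $D(P)$ is least when the corresponding entries equal $Q_{ij}/k$ for $i\le m$ and $(k-q_j)/(k(N-m))$ for $i>m$. This matrix is doubly stochastic and has $D(P)=H_k(Q)$. ∎

**PROPOSITION 2.** *If $m^2\le k<\infty$, the probability of any event lies between $1/2$ and $2$ times its value for $k=\infty$. The set $\mathcal Q$ is the same in both cases, and $0\le H_k-H_\infty\le2$.*

*Proof.* A sequence in which label $j$ occurs $c_j$ times has probability
$$n^{-m}\,\frac{\prod_j\prod_{0\le r<c_j}(1-r/k)}{\prod_{0\le r<m}(1-r/(nk))}.$$
The numerator and the denominator both lie in $[1-m^2/(2k),1]\subset[1/2,1]$. The constraints $q_j\le k$ hold automatically. The second sum in $H_k$ is nonnegative by Jensen's inequality. Since $\log x\le x-1$, it is at most $\sum_j(q_j-m/n)^2/(k-m/n)\le2m^2/k$. ∎

## 3. Some technical lemmas

In this section $\pi$ is a uniform permutation of $\{1,\dots,N\}$ and $N\ge N_0$, where $N_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants whose values may change. Put
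$$\gamma=\frac{\log N!}{N\log N},\qquad\text{so that}\qquad 1-\frac1{\log N}\le\gamma\le1.$$

Besides Birkhoff's theorem that $\mathcal B$ is the convex hull of the permutation matrices, we use three known results.

(A) A matrix with positive entries can be made doubly stochastic by multiplying its rows and columns by positive numbers (Sinkhorn [19]).

(B) If $P\in\mathcal B$, then $\operatorname{per}P\ge N!/N^N$ (van der Waerden's inequality, proved by Egorychev [6] and Falikman [7]).

(C) If $A$ is a nonnegative $N\times N$ matrix, then $\operatorname{per}A\le\prod_i(\sum_jA_{ij}^{1/\gamma})^\gamma$ (Bristiel and Caputo [2, Corollary 1.14]).

Nonnegativity of relative entropy gives, for $P,Q\in\mathcal B$ with $P$ positive,
$$\sum_{i,j}Q_{ij}\log(NP_{ij})\le D(Q).\tag{1}$$

The first lemma lists direct consequences of these facts. Part 2 uses the conditioning argument of Csiszár [3], and part 3 is the scaling argument of [13].

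**LEMMA 1.**

1) *If $P\in\mathcal B$, then $\mathbf E\prod_i(NP_{i\pi(i)})^\gamma\le1$.*

2) *If $F$ is convex, then $\mathbf P\{a(\pi)\in F\}\le e^{-\gamma I(F)}$.*

3) *If $b$ is a real matrix and $Q\in\mathcal B$, then $\mathbf Ee^{b(\pi)}\ge\exp\{\langle b,Q\rangle-D(Q)\}$.*

*Proof.* For part 1, apply (C) to $A_{ij}=(NP_{ij})^\gamma$ and use $N^{\gamma N}=N!$.

For part 2, suppose that $E=\{a(\pi)\in F\}$ is nonempty, and put $P_{ij}=\mathbf P\{\pi(i)=j\mid E\}$. Then $\langle a,P\rangle\in F$. Part 1 and Jensen's inequality conditional on $E$ give $1\ge\mathbf P(E)e^{\gamma D(P)}$.

For part 3, use (A) to write $b_{ij}=\log(NP_{ij})+u_i+v_j$ with $P\in\mathcal B$, and put $c=\sum u_i+\sum v_j$. By (B), $\mathbf Ee^{b(\pi)}\ge e^c$. By (1), $c\ge\langle b,Q\rangle-D(Q)$. ∎

In Lemmas 2–5 we fix $P\in\mathcal B$ with positive entries and write
$$D=D(P),\qquad \Delta=\frac D{\log N}+\log N.$$
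Note that $D=\sum_{i,j}\varphi(P_{ij})$, where $\varphi(x)=x\log(Nx)-x+1/N$ is convex and nonnegative.

**LEMMA 2.** *In the complete directed graph on $\{1,\dots,N\}$, with loops, give the arc $(i,j)$ the length $1-\log P_{ij}$. Every vertex lies on a directed cycle of length at most $C_1\Delta$, where $C_1$ is absolute.*

*Proof.* Fix a vertex $u$, and let $R$ be the least length of a cycle through $u$. Put $\rho(i)=\min\{R,\operatorname{dist}(u,i)\}$, so that $\rho(u)=0$. Let $\rho'$ agree with $\rho$, except that $\rho'(u)=R$. The triangle inequality and the definition of $R$ give
$$P_{ij}\le e^{1+\rho(i)-\rho'(j)}\quad\text{for all }i,j.\tag{2}$$

For $0\le s<R$ define the forward and backward masses
$$\Phi(s)=\sum_{\rho(i)\le s<\rho'(j)}P_{ij},\qquad \Psi(s)=\sum_{\rho'(j)\le s<\rho(i)}P_{ij}.$$
There is exactly one more row with $\rho\le s$ than there are columns with $\rho'\le s$. Since $P$ is doubly stochastic,
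$$\Phi(s)=\Psi(s)+1.\tag{3}$$

Let $h=6\log N$ and $K=\lfloor R/h\rfloor$. We may assume that $K>42$. For $1\le r\le K-1$ put
$$V_r=\{i:(r-1)h<\rho(i)\le rh\},\qquad b_r=|V_r|.$$
These layers do not change if $\rho$ is replaced by $\rho'$.

We first show that no layer is very small. If $s$ is in the middle third of $((r-1)h,rh)$, then (2) and (3) yield
$$1\le e\sum_{\rho(i)\le s}e^{\rho(i)-s}\sum_{\rho'(j)>s}e^{s-\rho'(j)}\le e\Bigl(\frac1N+\sum_{i\in V_r}e^{-|\rho(i)-s|}\Bigr)^2.$$
Hence the sum over $V_r$ is at least $1/2$. Integrating over the middle third, we obtain $b_r\ge\frac12\log N$.

Next we show that $P$ has substantial mass near each layer. For $2\le r\le K-2$ let
$$Z_r=(V_{r-1}\times V_r)\cup(V_r\times V_r)\cup(V_r\times V_{r+1}),$$
and write $P(Z)$ for the mass of a set $Z$ of cells. By (2), the cells with $\rho'(j)-\rho(i)>h$ have total mass at most $1/2$. Summing the rows in $V_r$ therefore gives
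$$b_r\le\Psi((r-1)h)+P(V_r\times V_r)+P(V_r\times V_{r+1})+\tfrac12.$$
For the same reason, (3) gives $\Psi((r-1)h)\le P(V_{r-1}\times V_r)-\frac12$. Thus $P(Z_r)\ge b_r$.

Put $\beta_r=b_{r-1}+b_r+b_{r+1}$ and $D_r=\sum_{Z_r}\varphi(P_{ij})$. Since $|Z_r|=b_r\beta_r$, Jensen's inequality shows that
$$D_r\ge b_r\log\frac N{e\beta_r}\qquad\text{if }\beta_r\le N/e.$$
A cell belongs to at most two of the sets $Z_r$, so $\sum_rD_r\le2D$.

All but at most $37$ of the indices $3\le r\le K-3$ satisfy $b_{r-2}+\dots+b_{r+2}\le N/e^2$. Take such an $r$. If one of $b_{r-1},b_r,b_{r+1}$ is at least $\sqrt N$, then one of $D_{r-1},D_r,D_{r+1}$ is at least $\sqrt N$. Otherwise $D_r\ge\frac12\log N\cdot\log(\sqrt N/(3e))$. In both cases
$$D_{r-1}+D_r+D_{r+1}\ge\tfrac15\log^2N.$$
Summation gives $(K-42)\log^2N\le30D$. Since $R\le(K+1)h$, the lemma follows. ∎

A *partial permutation* is a set $M$ of cells with distinct rows and distinct columns. Its weight is $w(M)=\prod_{(i,j)\in M}P_{ij}$; deleting a cell cannot decrease the weight. Let $\mathcal M_\nu$ be the set of partial permutations with at least $N-\nu$ cells. Thus $\mathcal M_0$ is the set of permutations.

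Filling the empty rows of $M$ directly may cost an arbitrarily large factor in weight. The next lemma gives a repair that loses little weight and merges few configurations.

**LEMMA 3.** *There is a map $M\mapsto\pi_M$ from $\mathcal M_2$ to $\mathcal M_0$ such that $w(\pi_M)\ge e^{-C\Delta}w(M)$ and, for every permutation $\sigma$,*
$$\sum_{M:\,\pi_M=\sigma}w(M)^{1/2}\le e^{C\Delta}w(\sigma)^{1/2}.$$

*Proof.* For $\nu=1,2$ we construct a map $M\mapsto M^+$ from $\mathcal M_\nu$ to $\mathcal M_{\nu-1}$ with the same two properties. Composing these maps proves the lemma.

If $M\in\mathcal M_{\nu-1}$, put $M^+=M$. Otherwise extend $M$ to a permutation $\mu$, and choose a row $u$ missed by $M$. Apply Lemma 2 to the matrix $(P_{i\mu(j)})$, which has the same entropy $D$. Let $u=i_1,i_2,\dots,i_p,i_{p+1}=u$ be a shortest cycle through $u$, and put
$$j_r=\mu(i_{r+1}),\qquad \Gamma(M)=\{(i_r,j_r):1\le r\le p\}.$$
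Obtain $M^+$ by replacing the cells of $M$ in the rows $i_1,\dots,i_p$ with $\Gamma(M)$. Since $\mu$ maps these rows onto $\{j_1,\dots,j_p\}$, the set $M^+$ is a partial permutation. It covers $u$ and all the rows of $M$.

With $R=C_1\Delta$ we have $p\le R$ and $w(\Gamma(M))\ge e^{-R}$. In particular, $w(M^+)\ge e^{-R}w(M)$.

For $r<s$, the arc from $i_r$ to $i_{s+1}$ cannot be shorter than the $s-r+1$ arcs of the cycle that it bypasses. Each of those has length at least $1$. Consequently,
$$P_{i_rj_s}\le e^{-(s-r)_+},\qquad 1\le r,s\le p.\tag{4}$$

Now fix $M'\in\mathcal M_{\nu-1}$ and $\Gamma\subset M'$. Consider all $M\notin\mathcal M_{\nu-1}$ with $M^+=M'$ and $\Gamma(M)=\Gamma$. If there are any, use one of them to number the cells of $\Gamma$, so that (4) holds. Every such $M$ has the form $(M'\setminus\Gamma)\cup B$. Here $B$ arises by deleting one or two cells from $\{(i_r,j_{\tau(r)}):1\le r\le p\}$, for some permutation $\tau$ of $\{1,\dots,p\}$.

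We have $\sum_r(\tau(r)-r)_+=\frac12\sum_r|\tau(r)-r|$, and the deleted cells contribute at most $2p$ to the left side. Hence (4) implies
$$\sum_Bw(B)^{1/2}\le p^2e^p\sum_\tau\prod_{r=1}^pe^{-|\tau(r)-r|/4}\le p^2e^p\Bigl(\sum_{z\in\mathbb Z}e^{-|z|/4}\Bigr)^p\le e^{5p}.$$
Also $w(M'\setminus\Gamma)\le e^Rw(M')$. The sum of $w(M)^{1/2}$ over these $M$ is therefore at most $e^{6R}w(M')^{1/2}$.

It remains to count the possible sets $\Gamma$. Each has weight at least $e^{-R}$, so their number is at most
$$e^{2R}\sum_{\Gamma\subset M'}w(\Gamma)^2\le\exp\Bigl\{2R+\sum_{(i,j)\in M'}P_{ij}^2\Bigr\}.$$
Entries not exceeding $N^{-1/2}$ contribute at most $1$ to the last sum. For the other entries, $\varphi(P_{ij})\ge\frac13P_{ij}\log N$, so they contribute at most $3D/\log N$. There are thus at most $e^{C\Delta}$ sets $\Gamma$. Adding the single term $M=M'$ completes the proof. ∎

The following construction adapts the encoding of pairs of matchings used by Jerrum and Sinclair [11].

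**LEMMA 4.** *There is an at most $N^6$-to-one map $(\sigma,\tau)\mapsto(M,M')$ from $\mathcal M_0^2$ to $\mathcal M_2^2$ such that both $w(M)$ and $w(M')$ are at least $G=(w(\sigma)w(\tau))^{1/2}$.*

*Proof.* View $\sigma$ and $\tau$ as matchings between rows and columns. Their union splits into alternating cycles, a common cell counting as a cycle of two edges. Order the cycles by their least rows. List the rows as $i_1,\dots,i_N$, cycle by cycle, so that $\tau(i_s)=\sigma(i_{s+1})$ for consecutive rows of one cycle. The numbers
$$z_r=\prod_{s\le r}P_{i_s\tau(i_s)}\prod_{s>r}P_{i_s\sigma(i_s)}$$
run from $z_0=w(\sigma)$ to $z_N=w(\tau)$. Choose $r$ such that $G$ lies between $z_{r-1}$ and $z_r$. Let $i_b$ be the last listed row of the cycle containing $i_r$.

Let $M$ follow $\tau$ on the rows $i_s$ with $s<r$, and $\sigma$ on those with $s>r$. Let $M'$ follow $\sigma$ for $s<r$, and $\tau$ for $s>r$, $s\ne b$. The relation $\tau(i_s)=\sigma(i_{s+1})$ shows that neither set repeats a column. Thus $M,M'\in\mathcal M_2$, and
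$$w(M)\ge\max(z_{r-1},z_r)\ge G,\qquad w(M')\ge\max(G^2/z_{r-1},G^2/z_r)\ge G.$$

Suppose that we know $M$, $M'$, and the three cells $(i_r,\sigma(i_r))$, $(i_r,\tau(i_r))$, $(i_b,\tau(i_b))$. Then we know the union of $\sigma$ and $\tau$, its cycles, and their order. On the cycle containing $i_r$, the value $\sigma(i_r)$ fixes the alternation. On every other cycle, $M$ and $M'$ fix it. Hence $(\sigma,\tau)$ is determined. ∎

Lemmas 3 and 4 make a weighted tail function nearly log-concave. This allows us to pass from the Laplace transform to the tail.

**LEMMA 5.** *Let $L=\sum_i\log(NP_{i\pi(i)})$. There is an absolute constant $C_2$ such that*
$$\mathbf P\{L\ge D-C_2\Delta\}\ge e^{-D-C_2\Delta}.$$

*Proof.* Put $T(s)=\mathbf E[e^{L/2};L\ge s]$. Since $e^L=N^Nw(\pi)$,
$$T(s)=\frac{N^{N/2}}{N!}\sum_{\sigma:\,N^Nw(\sigma)\ge e^s}w(\sigma)^{1/2}.$$
Expand $T(s)T(s')$ and apply Lemma 4 to each pair of permutations. This gives
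$$T(s)T(s')\le N^6\Bigl(\frac{N^{N/2}}{N!}\sum_{M\in\mathcal M_2:\,N^Nw(M)\ge e^{(s+s')/2}}w(M)^{1/2}\Bigr)^2.$$
Let $f=\log T$ on $(-\infty,\max L]$. By Lemma 3, with $R=C\Delta$,
$$f\Bigl(\frac{s+s'}2-R\Bigr)\ge\frac{f(s)+f(s')}2-R.\tag{5}$$

A dyadic induction, familiar from the theory of approximately convex functions [16], now yields
$$f(\theta s+(1-\theta)s'-2R)\ge\theta f(s)+(1-\theta)f(s')-2R,\qquad0\le\theta\le1.\tag{6}$$
Indeed, (6) holds for $\theta=0,1$ because $f$ is nonincreasing. If it holds for $\theta$, apply (5) to the point $\theta s+(1-\theta)s'-2R$ paired with $s'$ or with $s$. This proves (6) for $\theta/2$ and for $(1+\theta)/2$. Upper semicontinuity of $f$ extends (6) from dyadic $\theta$ to all $\theta$.

Let $\psi$ be the least concave majorant of the step function $f$. It is nonincreasing and piecewise linear. By Birkhoff's theorem $D\le\max L$, and (6) gives
$$f(D-2R)\ge\psi(D)-2R.\tag{7}$$

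Choose $\beta\ge0$ such that $f(s)\le\psi(D)-\beta(s-D)$ for all $s$. Let $L_1\ge\dots\ge L_{N!}$ be the values of $L$ on all permutations. Then
$$\frac{je^{L_j/2}}{N!}\le T(L_j)\le e^{\psi(D)-\beta(L_j-D)}.$$
Multiply by $e^{\beta L_j}/j$ and sum over $j$. Together with Lemma 1(3) for $Q=P$, this gives
$$e^{(\beta-1/2)D}\le\mathbf Ee^{(\beta+1/2)L}\le(1+\log N!)\,e^{\psi(D)+\beta D}.$$
Thus $\psi(D)\ge-D/2-2\log N$. By (7), $T(D-2R)\ge e^{-D/2-C\Delta}$.

Finally, $\mathbf Ee^{\gamma L}\le1$ by Lemma 1(1), so Hölder's inequality gives
$$\mathbf P\{L\ge s\}\ge T(s)^{2\gamma/(2\gamma-1)}.$$
Take $s=D-2R$ and use $\gamma/(2\gamma-1)\le1+2/\log N$. ∎

We now remove the shift of the threshold.

**LEMMA 6.** *Let $a$ be a real $N\times N$ matrix, let $t\le t^*:=\max_\sigma a(\sigma)$, and let $I=I(t)$. Then*
$$\mathbf P\{a(\pi)\ge t\}\ge\exp\{-I-C(I/\log N+\log N)\}.$$

*Proof.* For $\lambda\ge0$, let $P_\lambda$ be a doubly stochastic scaling of $(e^{\lambda a_{ij}})$. By (1), it maximizes $\lambda\langle a,P\rangle-D(P)$ on $\mathcal B$. The maximizer is unique by strict convexity of $D$, and so it depends continuously on $\lambda$. Also $D(P_0)=0$.

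The variable $L$ associated with $P_\lambda$ has the form $L_\lambda=\lambda a(\pi)+c_\lambda$. Applying (1) to a matrix $Q$ that attains $I(t)$, we get
$$\lambda t+c_\lambda\le I.\tag{8}$$

Define $D^*>0$ by $D^*-C_2(D^*/\log N+\log N)=I$. We may assume $\log N_0\ge2C_2$, and then $D^*-I\le C(I/\log N+\log N)$.

Suppose that $D(P_\lambda)=D^*$ for some $\lambda$, necessarily positive. By (8) and Lemma 5,
$$\mathbf P\{a(\pi)\ge t\}\ge\mathbf P\{L_\lambda\ge I\}\ge e^{-I-2(D^*-I)}.$$

Otherwise $D(P_\lambda)<D^*$ for all $\lambda$. The maximizing property gives $\langle a,P_\lambda\rangle\ge t^*-\lambda^{-1}N\log N$. A limit point $Q$ of $P_\lambda$ as $\lambda\to\infty$ therefore satisfies $\langle a,Q\rangle=t^*$ and $D(Q)\le D^*$. By Lemma 1(3), $\mathbf Ee^{\lambda(a(\pi)-t^*)}\ge e^{-D^*}$ for every $\lambda$. Letting $\lambda\to\infty$ gives $\mathbf P\{a(\pi)=t^*\}\ge e^{-D^*}$. ∎

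The last lemma supplies the upper bound for weighted sums of vectors.

**LEMMA 7.** *Let $a_{ij}=v_ix_j$, where $v_i\in\mathbb R$ and $x_j\in\mathbb R^d$. For every $F\subset\mathbb R^d$,*
$$\mathbf P\{a(\pi)\in F\}\le N^{9d}e^{1-\gamma I(F)}.$$

*Proof.* We may assume that $v_1\ge\dots\ge v_N$ and $I(F)>0$. Fix $0\le s<I(F)$. For $\theta\in\mathbb R^d$ define
$$\delta_\theta(P)=\max_{Q\in\mathcal B}\theta\cdot\langle a,Q\rangle-\theta\cdot\langle a,P\rangle\ge0,$$
and identify permutations with their matrices. Let $\Theta$ be the set of $\theta$ for which $\min_{D(P)\le s}\delta_\theta(P)=1$.

The compact convex set $\{\langle a,P\rangle:D(P)\le s\}$ misses $F$. Hence, if $a(\pi)\in F$, separation and rescaling give a vector $\theta\in\Theta$ with $\delta_\theta(\pi)<1$.

Number the points so that $y_j=\theta\cdot x_j$ is nonincreasing. Summation by parts in both indices gives
$$\delta_\theta(\pi)=\sum_{r,l<N}(v_r-v_{r+1})(y_l-y_{l+1})\,G_{rl}(\pi),\tag{9}$$
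where $G_{rl}(\pi)=\min(r,l)-\#\{i\le r:\pi(i)\le l\}$ is an integer between $0$ and $N$.

Classify the vectors $\theta$ by the signs of the affine functions
$$\theta\cdot(x_j-x_{j'}),\qquad (v_r-v_{r+1})\,\theta\cdot(x_j-x_{j'})-zN^{-5},$$
over all $j,j',r$ and $z=0,\dots,N^5$. A family of $q$ affine functions on $\mathbb R^d$ has at most $(2q+1)^d$ sign patterns. Here $q\le2N^8$, so there are at most $N^{9d}$ classes. In each class that meets $\Theta$, choose a representative belonging to $\Theta$.

Let $\theta'$ represent the class of the vector $\theta$ found above. The same numbering of the points serves for both vectors. If $G_{rl}(\pi)\ne0$, its coefficient in (9) lies in $[0,1)$. That coefficient thus increases by at most $N^{-5}$ when $\theta$ is replaced by $\theta'$. It follows that $\delta_{\theta'}(\pi)\le1+N^{-2}$.

It remains to bound the probability of this event for a fixed $\theta'\in\Theta$. Suppose that $\delta_{\theta'}(P)\le1+N^{-2}$. Choose $P^*\in\mathcal B$ with $\delta_{\theta'}(P^*)=0$, and put $P'=(1-N^{-2})P+N^{-2}P^*$. Then $\delta_{\theta'}(P')<1$, and so $s<D(P')\le D(P)+1$. By Lemma 1(2), the event has probability at most $e^{-\gamma(s-1)}$. Sum over the representatives and let $s\uparrow I(F)$. ∎

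## 4. Convergence rates for dependent bootstrapped sums

We return to the notation of section 2 and state the main result.

**THEOREM.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $k\in\{1,2,\dots,\infty\}$, $1\le m\le nk$, and $\ell=\log(m+n)$. Let $a$ be any $m\times n$ array with entries in $\mathbb R^d$. Let $F\subset\mathbb R^d$ have a convex complement and satisfy $I(F)<\infty$. Then*
$$\mathbf P\{S\in F\}\ge\exp\Bigl\{-\Bigl(1+\frac C\ell\Bigr)I(F)-C\ell\Bigr\}.\tag{10}$$
*If, in addition, either*

(i) *$d=1$, or*

(ii) *$a_{ij}=v_ix_j$ with $v_i\in\mathbb R$ and $x_j\in\mathbb R^d$,*

*then*
$$\mathbf P\{S\in F\}\le\exp\Bigl\{-\Bigl(1-\frac C\ell\Bigr)I(F)+Cd\ell\Bigr\}.\tag{11}$$

Some comments on the statement precede its proof.

*Remarks.* 1. Consider a sequence of problems satisfying (i) or (ii), with $d$ fixed and $m(n)$ bounded by a power of $n$. Let $I_n$ be their rates. The theorem shows that
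$$\sum_nn^r\,\mathbf P\{S_n\in F_n\}<\infty\ \text{ for every real }r\quad\Longleftrightarrow\quad I_n/\log n\to\infty.$$
In that case $\mathbf P\{S_n\in F_n\}=e^{-(1+o(1))I_n}$. For such $m(n)$, we thus obtain the logarithmic asymptotics of the terms whenever the conclusion of the theorem in [22] holds. Because of the term $C\ell$, we do not obtain a criterion for a single fixed $r$.

2. For means, $a_{ij}=x_j/m$, averaging the rows of $Q$ gives
$$I(F)=\inf\Bigl\{m\sum_jp_j\log(np_j)+\sum_j(k-mp_j)\log\frac{k-mp_j}{k-m/n}\Bigr\}.\tag{12}$$
The infimum is over probability vectors $p$ with $mp_j\le k$ and $\sum p_jx_j\in F$.

This covers Studentized means. Take $x_j=(X_j,X_j^2)$, write $S=(u,v)$, and let $\overline X_n$ be the mean of the data. For $z>0$ the set
$$\{(u,v):v\ge u^2,\ \sqrt m\,|u-\overline X_n|<z\sqrt{v-u^2}\}$$
is convex. Hence (10) and (11) apply to the tails of the bootstrap $t$-statistic for every data set.

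3. The order of the error is optimal already for $d=1$, $k=1$, and $m=n$. Let $n$ be large and $2\le r\le n/2$. In the two examples below, unspecified entries are zero.

First put $a_{r1}=1$, and put $a_{ij}=-2$ for $i\le r$, $j>\min(i+1,r)$. There are $2^{r-1}$ permutations of $\{1,\dots,r\}$ with $\pi(i)\le i+1$ for all $i$, and only one of them has $\pi(r)=1$. Therefore
$$\mathbf P\{S\ge0\}=2^{r-1}\frac{(n-r)!}{n!}=2^{r-1}\,\mathbf P\{S>0\}.$$
For the second example put $a_{nn}=1$, and put $a_{ij}=-2$ for $i\le r$, $j\ne i$. Then
$$\mathbf P\{S\ge0\}=\frac{(n-r)!}{n!}=(n-r)\,\mathbf P\{S>0\}.$$

In both examples $-\log\mathbf P\{S\ge t\}$ has order $r\log n$ near $t=0$. At that point it jumps by an amount of order $r$ in the first example and of order $\log n$ in the second. Thus no approximation continuous in $t$ can have a worst-case error of smaller order than $r+\log n$ at this level. This applies to $I(t)$, and also to the Legendre transform of the exact cumulant generating function.

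4. Since $D(P)\le N\log N$, inequality (10) contains a constrained form of van der Waerden's bound. Every closed half-space of $N\times N$ matrices that contains a doubly stochastic matrix $P$ contains at least $C^{-N}\prod_{i,j}P_{ij}^{-P_{ij}}$ permutation matrices.

*Proof of the theorem.* If $k>m^2$, replace $k$ by $m^2$. By Proposition 2, this changes the probability by a factor of at most $4$ and the rate by at most $2$. Now $N=nk$ satisfies $\max(m,n)\le N\le nm^2$, so $\ell/2\le\log N\le3\ell$. By Proposition 1 we may assume that $S=a(\pi)$ for an $N\times N$ array. This reduction preserves (i) and (ii).

Take any $P\in\mathcal B$ with $\langle a,P\rangle\in F$. This point is a convex combination of values of $S$. Since the complement of $F$ is convex, some value of $S$ lies in $F$. For $N<N_0$, both $I(F)$ and $-\log\mathbf P\{S\in F\}$ therefore lie in $[0,N_0\log N_0]$, and it suffices to enlarge $C$. Assume now that $N\ge N_0$.

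Let $K$ be the convex hull of the values of $S$ outside $F$. If $K$ is empty, (10) is trivial. Otherwise $K$ is a polytope disjoint from $F$. Choose $\theta$ such that $\theta\cdot x<t:=\theta\cdot\langle a,P\rangle$ for all $x\in K$. Then
$$\{\theta\cdot S\ge t\}\subset\{S\in F\}.$$
The rate of $[t,\infty)$ for the real matrix $(\theta\cdot a_{ij})$ is at most $D(P)$. Apply Lemma 6 and let $D(P)$ approach $I(F)$. This proves (10).

Under (i), $F$ is a union of at most two convex sets, and (11) follows from Lemma 1(2). Under (ii), it follows from Lemma 7. ∎

We finish with a case in which the effect of $k$ can be computed. For a deviation $\varepsilon$ of the mean with $m=n$, the exponent supplied by [22, Lemma 7] is at most $\varepsilon n/\max_{j\le n}|X_j-\overline X_n|$, whatever the value of $k$. The true exponent can be much larger.

**COROLLARY.** *Let $X_1,X_2,\dots$ be nonnegative i.i.d. random variables whose tail probability at $x$ is asymptotic to $x^{-\alpha}$, where $\alpha>1$. Let $m=n$. Suppose that $k=k(n)\to\infty$ and $k=O(n^\kappa)$ for some $\kappa<1-1/\alpha$. Then, for each $\varepsilon>0$ and almost every $\omega$,*
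$$-\log\mathbf P\Bigl\{\Bigl|\frac1n\sum_{i=1}^n\widehat X_i-\overline X_n\Bigr|\ge\varepsilon\Bigr\}\sim\Bigl(\frac{(\alpha-1)\varepsilon}\alpha\Bigr)^{\alpha/(\alpha-1)}\frac{n\log k}{k^{1/(\alpha-1)}}.$$

*Proof.* Put
$$x=\Bigl(\frac{\alpha k}{(\alpha-1)\varepsilon}\Bigr)^{1/(\alpha-1)},\qquad b=nx^{-\alpha},\qquad\lambda=\frac{\log k}x.$$
The asserted exponent is $A=bk\log k$. We have $\lambda\to0$ and $\lambda\varepsilon n=\alpha A/(\alpha-1)$. For some $\delta>0$ and all large $n$, $x\le n^{1/\alpha-\delta}$, and so $A/\log n\to\infty$. By the theorem, it suffices to show that the rate $I_n$ satisfies $I_n\sim A$ almost surely.

For any nonrandom sequence $y=y_n\to\infty$ with $y\le n^{1/\alpha-\delta}$, almost surely
$$\#\{j\le n:X_j>y\}\sim ny^{-\alpha},\qquad\sum_{j\le n}X_j\mathbf 1\{X_j>y\}\sim\frac{\alpha}{\alpha-1}ny^{1-\alpha}.\tag{13}$$
Indeed, the Borel–Cantelli lemma shows that eventually $\max_{j\le n}X_j\le n^{1/\alpha+\delta(\alpha-1)/2}$. After truncation at this level, each left side in (13) is a sum of bounded nonnegative independent terms. Its expectation has the stated asymptotics and exceeds the bound on one term by a positive power of $n$. Chernoff's inequality and the Borel–Cantelli lemma give (13).

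By (12), $I_n$ is the infimum of $\sum_jh(u_j)$, where
$$h(u)=u\log u+(k-u)\log\frac{k-u}{k-1},$$
subject to $0\le u_j\le k$, $\sum u_j=n$, and $|\sum(u_j-1)X_j|\ge\varepsilon n$.

For the upper bound, fix a rational $\eta\in(0,1)$. Put $u_j=k$ if $X_j>\eta x$, and $u_j=1-\zeta$ otherwise, with $\zeta$ chosen so that $\sum u_j=n$. By (13), $\zeta=O(bk/n)\to0$. By (13) and the strong law,
$$\sum(u_j-1)X_j\ge(\eta^{1-\alpha}+o(1))\varepsilon n,$$
so this choice is eventually admissible. Its cost is
$$(\eta^{-\alpha}+o(1))A+O(n\zeta^2)=(\eta^{-\alpha}+o(1))A.$$
Letting $\eta\uparrow1$ gives $\limsup I_n/A\le1$.

For the lower bound, note that $h$ is the Cramér transform of the binomial law with parameters $k$ and $1/k$. Hence
$$h(u)\ge(u-1)y-g(y),\qquad g(y)=k\log\Bigl(1+\frac{e^y-1}k\Bigr)-y.$$
It follows that
$$I_n\ge\lambda\varepsilon n-\max_\pm\sum_jg(\pm\lambda X_j).$$
For $y\le1$ we have $g(y)\le e^y-1-y\le\min(|y|,y^2)$. For $y>1$ we have $g(y)\le k(y-\log k)_++\min(k,e^y)$.

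Since $X_1$ is integrable and $\lambda\to0$, the strong law gives
$$\sum_j\min(\lambda X_j,\lambda^2X_j^2)=o(\lambda n)=o(A).$$
Applying (13) at $x/\log k$ and at $x/2$, we find
$$\sum_{j:\,\lambda X_j>1}\min(k,e^{\lambda X_j})=O(b\sqrt k\,\log^\alpha k)+O(bk)=o(A).$$
Applying it at $x$ gives $k\lambda\sum_j(X_j-x)_+\sim A/(\alpha-1)$. Therefore
$$I_n\ge\Bigl(\frac\alpha{\alpha-1}-\frac1{\alpha-1}-o(1)\Bigr)A=(1-o(1))A.\qquad∎$$
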